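# The number of revisions in reasoning with inconsistent knowledge

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reasoner that believes a most reliable consistent subset of $n$ premisses must revise this subset as contradictions are discovered. This paper determines the unavoidable number of revisions, up to a polylogarithmic factor in the exponent, for every partial reliability relation. The reasoner may use randomness and must hold a correct subset at every stage. It learns about contradictions only through at most $q\ge 8n$ consistency tests per stage. The order of discovery is arbitrary, but independent of the reasoner's random choices.

Let $h$ be the height of the reliability relation, and let $\kappa$ be the largest value of $w\ell^2$ such that there are $w$ disjoint chains of $\ell$ premisses. The optimal worst-case expected number of revisions lies between $2^{\Phi/49}-1$ and $2^{O(\Phi\log^4 n)}$, where
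$$\Phi=h+\min\{\kappa^{1/3},\sqrt{\kappa/\ln q}\}.$$
For unordered premisses and polynomial $q$, this number is $\exp(n^{1/3+o(1)})$. For the same premisses, a deterministic reasoner needs $2^n-1$ revisions, Roos's deduction process with a random linear extension needs $\exp((2+o(1))\sqrt n)$, and a reasoner with unlimited tests needs $\Theta(n\log n)$.

## 1 Introduction

Contradictions in a body of knowledge are rarely visible from the start. They come to light one after another, and in first order logic one cannot in general know that the last one has been found. In the meantime a reasoner has to believe something.

N. Roos [14] built a logic around this observation. The premisses are assumptions, partially ordered by reliability. His deduction process collects arguments, and at each moment it believes a most reliable set of premisses against which no contradiction is known. In the limit this set is a preferred subtheory in the sense of Brewka [4].

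On the way to the limit, a premiss can be withdrawn, reinstated and withdrawn again. Roos proves that the limit is correct, and that each intermediate set can be computed efficiently from the arguments. This leaves open how often the beliefs change. For a reasoner that acts on its beliefs, every change may invalidate work already done.

This paper answers that question for reasoners that consult a theorem prover through consistency tests. For $n$ unordered premisses, the worst-case expected numbers of revisions are as follows. In the last three rows the prover must be independent of the random choices.

| Process | Revisions |
|---|---|
| best deterministic process | $2^n-1$ |
| Roos's process with a uniformly random linear extension | $\exp((2+o(1))\sqrt n)$ |
| best process with polynomially many, and at least $8n$, tests per stage | $\exp(n^{1/3+o(1)})$ |
| best process with unlimited tests | $\Theta(n\log n)$ |

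The main result, Theorem 12, extends the third row to every partial reliability relation and every test budget $q\ge 8n$. It needs a new deduction process, and a lower bound that holds against all randomized processes within the budget. The proofs are given in the Appendix.

## 2 Basic concepts

A *reliability theory* $\langle\Sigma,\prec\rangle$ consists of a set $\Sigma$ of $n$ premisses and a strict partial order $\prec$ on $\Sigma$. Here $\varphi\prec\psi$ means that $\psi$ is more reliable than $\varphi$. Throughout, $n\ge2$, and $\log$ is the binary logarithm.

All that matters about the prover is which sets of premisses it has refuted so far.

**Definition 1.** A *state* is a family $K$ of subsets of $\Sigma$ that contains $\varnothing$ and is closed under subsets. Its members are *tenable*, and the other sets are *refuted*. A *run* is a finite sequence of states $K_0\supseteq K_1\supseteq\dots\supseteq K_T$. The indices are called *stages*.

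**Definition 2.** Enumerate $\Sigma$ so that $\psi$ precedes $\varphi$ whenever $\varphi\prec\psi$. Start with the empty set, and add each premiss in turn if the result is in $K$. A set obtained in this way from some such enumeration is a *most reliable tenable set* of $K$.

Such a set is maximal in $K$. If $K$ consists of the consistent sets, we obtain the most reliable consistent sets of [14].

The intermediate sets of Roos's process are also of this form. Given a linear extension $\prec'$ of $\prec$, he records a contradiction as an undermining argument $P\not\Rightarrow\varphi$, where $\varphi$ is the least element of the inconsistent set $P\cup\{\varphi\}$. Call a set tenable if it includes none of the recorded sets $P\cup\{\varphi\}$. The enumeration given by $\prec'$ then rejects $\varphi$ exactly when it has accepted the antecedent of an argument against $\varphi$. It therefore produces his set $\Delta^{\prec'}$.

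**Definition 3.** At each stage $t$ of a run, a *process* performs *tests* and then announces a set $D_t$.

- A test asks whether $S\in K_u$, for some $S\subseteq\Sigma$ and $u\le t$.
- The process knows $\prec$. It may choose its tests adaptively, use random numbers and remember everything.
- $D_t$ must always be a most reliable tenable set of $K_t$.

A *revision* is a stage $t\ge1$ with $D_t\ne D_{t-1}$. The *cost* of a process is the supremum, over all runs, of its expected number of revisions.

$R_q(\prec)$ is the infimum of the costs of the processes that make at most $q$ tests per stage. $R_\infty(\prec)$ is the infimum over all processes.

Every run can occur with an ordinary prover that gradually deepens its search.

**Property 4.** For every run there are $n$ first order premisses with the following property. A set of them belongs to $K_t$ if and only if it is propositionally consistent after the quantifiers are replaced by their instances for the ground terms of depth less than $t$.

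**Remark 5.** Definition 3 contains three restrictions.

1. The run does not depend on the random choices. This holds in Roos's process if the order of the inference steps is fixed independently of what is believed.
2. The process learns about the run only through tests. It does not inspect the formulas, and a single stage may refute very many sets. This restriction matters for the lower bounds. The upper bounds apply directly to a stored list of undermining arguments, where a test is one scan of the list.
3. The process maintains one set of believed premisses. It does not compute the conclusions shared by all such sets.

## 3 Processes with a fixed linear extension

Without randomness, the worst case cannot be improved.

**Property 6.** For every reliability relation, every deterministic process has cost at least $2^n-1$. Applying Definition 2 with one fixed enumeration has cost exactly $2^n-1$.

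The proof lets the prover refute whatever is believed. It therefore also applies to a randomized process if the prover may react to the announced sets. This explains the first restriction in Remark 5.

If no reliability relation is given, the enumeration can be chosen at random. Let
$$F_n=\sum_{k=0}^n\frac1{k!}\binom nk=e^{(2+o(1))\sqrt n}.$$

**Theorem 7.** Let $\prec$ be empty. A process that draws an enumeration uniformly at random, and uses it at every stage, has cost exactly $F_n-1$. With any other distribution of the enumeration, the cost is at least $F_n-1$.

To do better, a process must reconsider its linear extension in the light of the contradictions found.

## 4 Processes without a limit on the number of tests

The following lemma is used in both of the remaining upper bounds. It expresses the familiar fact that a random choice tends to outlive half of its competitors.

**Lemma 8.** Fix an interval of stages and a finite set of items with positive weights. Suppose that the following data are fixed in advance.

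- Each item is *alive* during an initial part of the interval. The total weight $Z_t$ of the items alive at stage $t$ satisfies $1\le Z_t\le Z^*$.
- At each stage $t$, some of the alive items are *good*. Their total weight is at least $\gamma Z_t$, where $\gamma>0$.

Let items be drawn successively, a new one only after the previous one has died. Let each be drawn, conditionally on the past, from the currently good items with probability proportional to weight. Then the expected number of draws is at most $2+4\gamma^{-1}\ln Z^*$.

**Definition 9.** A *layering* is an ordered partition $\Sigma_1,\dots,\Sigma_k$ of $\Sigma$ into non-empty sets such that $\psi$ lies in an earlier layer than $\varphi$ whenever $\varphi\prec\psi$. The *height* $h$ is the largest number of premisses in a chain.

There is always a layering with $h$ layers: repeatedly remove all maximal premisses.

Suppose that $D$ is tenable and that, for each $i$, no further premiss of $\Sigma_i$ can tenably be added to $D\cap(\Sigma_1\cup\dots\cup\Sigma_i)$. We then call $D$ *layerwise maximal*. Such a set is a most reliable tenable set. To see this, enumerate the layers in order, listing the members of $D$ first within each layer.

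**Theorem 10.** There is an absolute constant $c$ such that $R_\infty(\prec)\le(cn\log n)^h$ for every reliability relation. If $\prec$ is empty, then $R_\infty(\prec)=\Theta(n\log n)$.

At bounded height, uncertainty about future contradictions thus forces only polynomially many revisions. The process behind Theorem 10, however, may examine every subset of a layer. The next section shows that an examination of nearly this size is necessary for a polynomial number of revisions.

## 5 Characterizing the number of revisions

**Definition 11.** Let $\kappa$ be the largest value of $w\ell^2$ such that $\Sigma$ contains $w$ disjoint chains of $\ell$ premisses each. Premisses in different chains may be comparable.

Taking $\ell=1$ gives $\kappa\ge n$. Since $w\ell\le n$ and $\ell\le h$, we also have $\kappa\le nh$.

**Theorem 12.** There is an absolute constant $c$ such that, for every reliability theory with $n\ge2$ premisses and every $q\ge8n$,
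$$2^{\Phi/49}\ \le\ 1+R_q(\prec)\ \le\ 2^{c\,\Phi\log^4n},
\qquad\text{where}\quad
\Phi=h+\min\Big\{\kappa^{1/3},\sqrt{\frac{\kappa}{\ln q}}\Big\}.$$

**Corollary 13.**

1. If $\prec$ is empty and $8n\le q\le e^{n^{1/3}}$, then
$$2^{n^{1/3}/49}\le 1+R_q(\prec)\le 2^{O(n^{1/3}\log^{2/3}n)}.$$
2. Fix $a>0$. For every reliability relation, if $q\ge 8n$ and $R_q(\prec)\le n^a$, then $\ln q=\Omega(n/\log^2n)$. The implied constant depends only on $a$.

Up to the logarithmic factor in the exponent, $8n$ tests per stage are therefore as useful as $\exp(\kappa^{1/3})$ tests. Beyond that budget, tests can be traded for revisions, until only the contribution of the height remains.

## 6 The deduction process

This section describes the process that attains the upper bound. The first step is to choose a suitable layering.

**Lemma 14.** Let $J=\lfloor\log n\rfloor+1$. There is a layering whose layer sizes $n_1,\dots,n_k$ satisfy
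$$k\le J^2h\qquad\text{and}\qquad\sum_i\sqrt{n_i}\le J^2\sqrt\kappa .$$

Fix any layering, a real number $\lambda$ with $1\le\lambda\le n$, and an integer $r\ge1$. A premiss $\varphi\notin A$ is a *candidate* of a tenable set $A$ if $A\cup\{\varphi\}$ is tenable. Candidates can only disappear when $A$ grows or the stage advances.

The process commits itself to several premisses at a time. It looks for a batch that eliminates many candidates, either by accepting them or by conflicting with them.

**Definition 15.** A *commitment* is a pair $(A,W)$. At the stage of its creation, $A$ is tenable, and $W$ is the set of candidates of $A$ in the first layer that contains any. If there are no candidates, then $W=\varnothing$ and the commitment is *complete*.

For an incomplete commitment, let
$$m=|W|,\qquad g=\min\{\lceil m/2\rceil,\lceil\sqrt{\lambda m}\,\rceil\},\qquad \rho=\frac{1+1/m}{m-g+1}.$$
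Its *items* are the sequences $\sigma$ of at most $g$ distinct members of $W$, including the empty sequence. The weight of $\sigma$ is $\rho^{|\sigma|}$. An item is *alive* while $A\cup\sigma$ is tenable. It is *good* if, in addition, $A\cup\sigma$ has at most $m-g$ candidates in $W$.

**Lemma 16.** The total weight of the items is at most $(n+1)e^{2\lambda+1}$. While $A$ is tenable, the alive items have total weight at least $1$, and the good items carry at least a fraction $1/(n+1)$ of that weight.

The process keeps a stack of commitments. At stage $0$ it creates the bottom commitment, with $A=\varnothing$. At every stage it then executes the following steps.

1. Remove all commitments whose set $A$ has been refuted.
2. As long as the top commitment $(A,W)$ is incomplete, but at most $r$ times, make a *trial*. A trial draws one of its items $\sigma$ with probability proportional to weight. If $\sigma$ is good, push a commitment for $A\cup\sigma$.
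3. If the top commitment is complete, announce its set $A$. Otherwise announce the set that Definition 2 gives for a fixed enumeration.

**Theorem 17.** This procedure is a process in the sense of Definition 3. It makes at most $(r+3)(n+1)$ tests per stage. Its cost is at most
$$n^{O(H)}\Big(1+\frac{e^{2\lambda}}r\Big),\qquad\text{where}\quad H=\sum_{i=1}^k\Big(2\sqrt{n_i/\lambda}+\log n_i+1\Big).$$

A larger $\lambda$ makes the stack shallower, but it makes good items harder to find. With one layer and $r=1$, the exponents $\sqrt{n/\lambda}$ and $\lambda$ balance near $\lambda=n^{1/3}$.

## 7 Runs that force revisions

Fix $w$ disjoint chains of $\ell$ premisses each. Let $B=\{0,\dots,2^\ell-1\}^w$, ordered coordinatewise, with greatest element $\top$. Note that $|B|\le2^n$.

A set $S\subseteq\Sigma$ determines a vector $X(S)\in B$. The binary digits of $X(S)_i$ correspond to the premisses of chain $i$, the most reliable premiss being the most significant digit. A digit is $1$ if its premiss is *not* in $S$. Premisses outside the chains are ignored.

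Every non-empty upward closed set $U\subseteq B$ then determines a state
$$K(U)=\{S\mid X(S)\in U\}.$$

**Lemma 18.** If $D$ is a most reliable tenable set of $K(U)$, then $X(D)$ is a minimal element of $U$. Consequently, every process has cost at least $2^h-1$.

The difficulty in forcing more revisions is that a set which is tenable at a late stage is also tenable at every earlier stage. A process that finds such a set early may be able to keep it for a long time. The future of the run must therefore be hidden from the tests.

This is done with random sets of vectors that have a sharp threshold in the *volume*
$$V(X)=\sum_{i=1}^w\ln(X_i+1).$$
Fix an integer $d$ with $\ell/4\le d\le n$, and put
$$\varepsilon=\frac{\ell}{8d},\qquad \Gamma=4\varepsilon w,\qquad \eta=5n\,e^{-2\varepsilon^2w},\qquad \theta_j=w\ell\ln2-j\Gamma .$$
Then $\varepsilon\le\frac12$, $\theta_0=V(\top)$, and $\theta_d=w\ell(\ln2-\frac12)>0$.

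**Definition 19.** A *$\theta$-sample* is a random multiset of vectors in $B$. The multiplicities are independent Poisson variables, and the multiplicity of $Y$ has mean
$$5n\,e^{-\varepsilon\theta}\prod_{i=1}^w\big((Y_i+1)^\varepsilon-Y_i^\varepsilon\big).$$

**Lemma 20.** Let $X\in B$, and consider a $\theta$-sample.

1. The number of its points $Y\le X$ is Poisson with mean $5n\,e^{\varepsilon(V(X)-\theta)}$.
2. The number of these points with $V(X-Y)<\theta-\Gamma$ is Poisson with mean at most $\eta$.

When $\eta$ is small, a vector of volume at least $\theta$ is thus very likely to lie above a sample point whose subtraction leaves volume at least $\theta-\Gamma$. A given vector of volume below $\theta-\Gamma$ is very unlikely to lie above any sample point.

**Definition 21.** For each binary word $v$ with $|v|<d$ and each $C\in B$, take an independent $\theta_{|v|}$-sample $\mathcal Y_{v,C}$. Define sets $\mathcal C_v$ of *cores* as follows. The only core for the empty word is the zero vector, and
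$$\mathcal C_{v0}=\mathcal C_v,\qquad \mathcal C_{v1}=\{C+Y\in B\mid C\in\mathcal C_v,\ Y\in\mathcal Y_{v,C}\}.$$
Identify the stages $0,\dots,2^d-1$ with the binary words of length $d$. Let $Q_t$ consist of $\top$ and all vectors that are greater than or equal to a core in $\mathcal C_t$. The *random run* is given by
$$U_t=\bigcup_{u\ge t}Q_u,\qquad K_t=K(U_t).$$

**Theorem 22.** Let $q\ge8n$, and let $d\ge\ell/4$ be an integer with
$$32d^2(d+4\ln q)\le w\ell^2 .$$
Then every process with at most $q$ tests per stage makes $2^d-1$ revisions on the random run with probability at least $\frac12$. Hence $R_q(\prec)\ge(2^d-1)/2$.

The hypothesis implies $d\le n$. The proof shows that whenever the process encounters a vector belonging to a later stage, this vector is very likely to be a non-minimal member of the present $Q_t$. Such a vector reveals nothing about the future, and it cannot be announced.

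## 8 Related work

Three lines of work are relevant: logics of inconsistent knowledge, randomized pivoting, and algorithms for maximal independent sets.

### 8.1 Logical process theories

Most reliable consistent sets go back to Rescher [13], and were defined for partial orders by Brewka [4] and Roos [14]. Goodwin [9] proposed studying the deduction process itself, and Roos supplied such a process for this logic. Counting changes of mind goes back to Putnam [12], and Property 6 is a routine argument of that kind. I know of no earlier determination of the number of revisions for randomized reasoning from inconsistent premisses.

### 8.2 Randomized pivoting

The number $F_n$ and its recurrence are known from the Random-Facet simplex rule; see Gärtner [8]. The run that attains it corresponds to the randomized counter of Friedmann, Hansen and Zwick [7]. Theorem 7 transfers this analysis to Roos's process. These results concern a particular randomized rule, whereas Theorem 22 concerns every process within a test budget.

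### 8.3 Maximal independent sets

A state is an independence system. Karp, Upfal and Wigderson [10] studied the parallel search for a maximal set in one fixed independence system. Their randomized algorithm progresses either by accepting many elements or by excluding many, and Definition 15 borrows this idea. Simulating the answers to tests without consulting a hidden random structure is also a standard method for lower bounds in that model. Their bounds count parallel rounds. A process in the present paper can find a maximal set at any stage with $n$ sequential tests; its problem is to find one that lasts.

Censor-Hillel, Haramaty and Karnin [5] use a random order to keep a maximal independent set of a changing graph stable. In the present terms, all their contradictions involve two premisses.

Lemma 8 is a standard weighting argument from online learning [11], where limited switching has also been studied [2]. The difference between adversaries that do and do not see an algorithm's output is treated in [3]. The samples of Definition 19 are a weighted version of the random covering designs of Erdős and Spencer [6].

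## 9 Applications

**Several sources.** Suppose that each of $w$ sources supplies $\ell$ statements, ranked linearly within the source, and that different sources are incomparable. Then $h=\ell$ and $\kappa=w\ell^2$. For polynomial $q\ge8n$, Theorem 12 applies with
$$\Phi=\Theta\big(\ell+(w\ell^2)^{1/3}\big).$$
For $w=n^{3/4}$ and $\ell=n^{1/4}$, this is $\Theta(n^{5/12})$. It exceeds both the height and the exponent for unordered premisses.

**Modal categories.** Suppose instead that the same premisses form $\ell$ of Rescher's categories, with $w$ premisses in each. Every premiss is now more reliable than all premisses in later categories. The values of $h$ and $\kappa$ are unchanged. Within the precision of Theorem 12, the extra freedom offered by incomparable sources therefore saves no revisions.

## 10 Conclusions

For a reasoner that consults an independent prover through tests, the number of revisions is governed by two parameters of the reliability relation, $h$ and $\kappa$. For unordered premisses, a random linear extension reduces the number from exponential to subexponential. The process of Section 6 reduces it further, to $\exp(n^{1/3+o(1)})$. No process with polynomially many tests per stage improves the exponent $1/3$, although unlimited tests allow $O(n\log n)$ revisions.

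Two questions are left open. The first is the exact logarithmic factor in Theorem 12. The second is whether a comparable lower bound holds for processes that read an explicit list of arguments and may use time polynomial in its length.

## Appendix

**Proof of Property 4.** Identify $\Sigma$ with $\{1,\dots,n\}$. Take atoms $p_1,\dots,p_n$, a predicate $G$, a function $f$, and a constant $a$ of depth $0$. Let $\chi$ be the conjunction of $G(a)$, of $\forall x\,(G(x)\to G(f(x)))$, and of all formulas
$$G(f^u(a))\to\neg\bigwedge_{i\in S}p_i\qquad(u\le T,\ S\notin K_u).$$
Let premiss $i$ be $p_i\wedge\chi$.

The instances of depth less than $t$ yield $G(f^t(a))$, so every $S\notin K_t$ is inconsistent. If $S\in K_t$, make $p_i$ true exactly for $i\in S$, and make $G(f^u(a))$ true exactly for $u\le t$. Every subset of $S$ lies in $K_u$ for $u\le t$, so this valuation satisfies the instantiated premisses in $S$. $\Box$

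**Proof of Property 6.** Let $K_0$ contain all subsets of $\Sigma$. As long as $D_t\neq\varnothing$, put $K_{t+1}=K_t\setminus\{D_t\}$. This is a state because $D_t$ is maximal. Since the process is deterministic, the run can be fixed in advance. We have $D_t=\varnothing$ only if $K_t=\{\varnothing\}$, so there are $2^n-1$ revisions.

With a fixed enumeration, $D_t$ is the lexicographically greatest member of $K_t$. It is abandoned only when refuted, so there are at most $2^n-1$ revisions. $\Box$

**Proof of Theorem 7.** We have
$$\frac1m\sum_{j<m}F_j=\sum_k\frac1{m\,k!}\binom m{k+1}=\sum_k\frac1{(k+1)!}\binom{m-1}k .$$
Hence, by Pascal's rule,
$$F_0=1,\qquad F_m=F_{m-1}+\frac1m\sum_{j<m}F_j.\tag{1}$$
The number of revisions is one less than the number of distinct sets announced.

*Upper bound.* Suppose that exactly $m$ premisses are individually tenable in $K_0$. We show by induction on $m$ that the expected number of sets announced is at most $F_m$. This is clear for $m=0$.

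Let $\varphi$ be the first of these $m$ premisses in the enumeration. Given $\varphi$, the others are in uniformly random order. While $\{\varphi\}$ is tenable, the process accepts $\varphi$ and otherwise behaves as it does on the states
$$\{S\subseteq\Sigma\setminus\{\varphi\}\mid S\cup\{\varphi\}\in K_t\}.$$
This part contributes at most $F_{m-1}$ sets in expectation.

List the $m$ premisses by decreasing lifetime as singletons. If $\varphi$ has position $j+1$, at most $j$ singletons are tenable once $\{\varphi\}$ is refuted. The rest of the run then contributes at most $F_j$. Since $j$ is uniform on $\{0,\dots,m-1\}$, equation (1) completes the induction.

*Lower bound.* Label the premisses $1,\dots,n$. Consider the counter run
$$K_t=\Big\{S\ \Big|\ \sum_{i\in S}2^{i-1}\le2^n-1-t\Big\},\qquad 0\le t<2^n.$$
If $\varphi$ has label $j+1$, the first part above is the counter run on $n-1$ premisses, with some states repeated. The second part is the counter run on $j$ premisses. The expected number of sets therefore satisfies (1), and equals $F_n$.

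For any other distribution of the enumeration, choose the labels uniformly at random. Relative to the labels, the enumeration is then uniform. Hence some labelling gives at least $F_n$ sets in expectation.

Finally, $F_n\le\sum_k n^k/(k!)^2\le e^{2\sqrt n}$. By Stirling's formula, the term with $k=\lfloor\sqrt n\rfloor$ is already $e^{(2+o(1))\sqrt n}$. $\Box$

**Proof of Lemma 8.** Call a draw *lucky* if the currently good items that die no later than the drawn item carry at least half of the good weight. Items that never die count as dying last. Each draw is lucky with conditional probability at least $\frac12$.

If a lucky draw is followed by another draw, the alive weight has meanwhile been multiplied by at most $1-\gamma/2\le e^{-\gamma/2}$. This weight stays between $1$ and $Z^*$. So at most $1+2\gamma^{-1}\ln Z^*$ draws are lucky. The expected number of draws is at most twice the expected number of lucky draws. $\Box$

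**Proof of Theorem 10.** *Upper bound.* Take a layering with $h$ layers. The process keeps sets $S_i\subseteq\Sigma_i$ and announces their union.

Given $A=S_1\cup\dots\cup S_{i-1}$, the items for layer $i$ are the sets $S\subseteq\Sigma_i$, with weight $(2n)^{|S|}$. An item is alive while $A\cup S$ is tenable, and good if it is maximal among the alive items. The set $S_i$ is drawn from the good items with probability proportional to weight. When the union is refuted, the process finds the first $i$ for which $S_1\cup\dots\cup S_i$ is refuted, and redraws $S_i,\dots,S_h$. The announced set is always layerwise maximal.

Map each alive item that is not good to an alive extension by one premiss. An item has at most $n$ preimages, each with a fraction $1/(2n)$ of its weight. So the good items carry at least half of the alive weight.

By Lemma 8, each choice of $S_1,\dots,S_{i-1}$ leads to at most $N=2+8n\ln(2n+1)$ expected draws of $S_i$. Each revision involves a draw of $S_h$. Hence the cost is at most $N^h$.

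*Lower bound.* We use the local lemma [1] in the following form. Suppose that each of finitely many events has probability at most $p$, and is mutually independent of all but at most $b$ of the others. If $ep(b+1)\le1$, then with positive probability none of the events occurs.

For $1\le k\le n/2$, colour the $k$-subsets of $\Sigma$ independently and uniformly with $\lfloor\sqrt n\rfloor$ colours. The probability that the one-premiss extensions of a given $(k-1)$-set miss some colour is at most $\sqrt n\,e^{-\sqrt n/2}$. We can take $b=n^2$. So for large $n$ there is a colouring in which every $(k-1)$-set has an extension of every colour.

Start with all sets of size at most $\lfloor n/2\rfloor$. For $k=\lfloor n/2\rfloor,\dots,1$, remove the colour classes of $k$-sets in uniformly random order, one class per stage. While $i\ge1$ classes remain, every maximal set is a $k$-set in one of them. The announced set is therefore refuted at the next stage with probability $1/i$.

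The expected number of revisions is at least
$$\lfloor n/2\rfloor\sum_{i\le\sqrt n}\frac1i\ \ge\ \tfrac12\lfloor n/2\rfloor\ln n .$$
Some fixed run attains this bound. $\Box$

**Proof of Lemma 14.** Repeatedly remove a longest chain from the remaining premisses. Let the lengths be $\ell_1\ge\ell_2\ge\cdots$. By Definition 11, $i\ell_i^2\le\kappa$.

For $0\le j<J$, let *class $j$* be the union of the chains with index $2^j\le i<2^{j+1}$. For a non-empty class, put $h_j=\ell_{2^j}$. Any chain has at most $h_j$ members in class $j$, and any antichain has at most $2^j$. Moreover, $h_j\le h$ and $h_j2^{j/2}\le\sqrt\kappa$.

Give each premiss in class $j$ the *duration* $1/h_j$. Every chain has total duration at most $J$. Let $a(\varphi)$ be the greatest total duration of a possibly empty chain of premisses more reliable than $\varphi$. For $\varphi$ in class $j$, let $b(\varphi)$ be the unique multiple of $1/h_j$ in the interval $[a(\varphi),a(\varphi)+1/h_j)$. Then $0\le b(\varphi)<J$.

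If $\varphi\prec\psi$ and $\psi$ is in class $j$, then
$$b(\psi)<a(\psi)+1/h_j\le a(\varphi)\le b(\varphi).$$
Put two premisses in the same layer if they have the same class and the same value of $b$. Order the layers by $b$, breaking ties arbitrarily. By the inequality above, this is a layering.

Class $j$ contributes at most $Jh_j$ layers. Each is an antichain, and so has at most $2^j$ members. Summing over the classes gives both bounds. $\Box$

**Proof of Lemma 16.** The items of length $j\le g$ have total weight
$$\Big(1+\frac1m\Big)^j\prod_{i=0}^{j-1}\frac{m-i}{m-g+1}\ \le\ e\prod_{i=0}^{g-1}\Big(1+\frac i{m-g+1}\Big)\ \le\ \exp\Big(1+\frac{g(g-1)}{2(m-g+1)}\Big).$$
We have $m-g+1\ge m/2$ and $g(g-1)\le(\sqrt{\lambda m}+1)\sqrt{\lambda m}\le2\lambda m$. So this weight is at most $e^{2\lambda+1}$. There are at most $n+1$ lengths.

While $A$ is tenable, the empty sequence is alive, and it has weight $1$.

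Let $\sigma$ be alive but not good. Then $A\cup\sigma$ has at least $m-g+1$ candidates in $W$. These lie outside $\sigma$, so $|\sigma|<g$. Appending a candidate therefore gives an alive item. The items obtained in this way have total weight at least $(1+1/m)\rho^{|\sigma|}$.

Different sequences have different extensions. So the items that are alive but not good carry at most a fraction $m/(m+1)$ of the alive weight. $\Box$

**Proof of Theorem 17.** *Correctness.* Going up the stack, the sets $A$ grow, and the layer containing $W$ never moves backwards. Suppose that the top commitment $(A,\varnothing)$ is complete, and fix a layer $i$. Let $(A',W')$ be the lowest commitment that is complete or has $W'$ in a layer after $i$. Then $A'=A\cap(\Sigma_1\cup\dots\cup\Sigma_i)$. The set $A'$ had no candidate in $\Sigma_i$ when this commitment was created, so it has none now. Hence $A$ is layerwise maximal. The other kind of announcement is correct by definition.

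*Depth.* Suppose that two successive commitments have their sets $W$ in the same layer. Then the size drops from $m$ to at most $m-g$. Consider the commitments on one stack that belong to layer $i$.

- At most $\log n_i+1$ of them have $g=\lceil m/2\rceil$.
- Each of the others satisfies $\sqrt m-\sqrt{m-g}\ge g/(2\sqrt m)\ge\sqrt\lambda/2$. So there are at most $2\sqrt{n_i/\lambda}$ of these.

A stack therefore contains at most $H$ incomplete commitments. Since $g\ge1$, it also contains at most $n$ of them.

*Tests.* Creating the bottom commitment, step 1 and step 3 take at most $n$ tests each. A trial takes at most $n+1$ tests, including the creation of the new commitment.

*Pushes.* Fix an incomplete commitment, and condition on the history up to its creation. A successful trial selects a good item with probability proportional to weight. No further trial is made for this commitment until that item has died.

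By Lemmas 8 and 16, the expected number of commitments pushed directly onto it is at most
$$N=2+4(n+1)\big(2\lambda+1+\ln(n+1)\big)=O(n^2).$$
So the expected number of pushes at depth $j$ is at most $N^j$. The expected total number of pushes is at most $2N^H$.

*Trials.* By Lemma 16, each trial succeeds with conditional probability at least $\delta=(n+1)^{-2}e^{-2\lambda-1}$. The expected number of trials is therefore at most $2N^H/\delta$.

*Revisions.* A revision at stage $t$ requires either that a commitment is removed at stage $t$, or that stage $t-1$ ended with an incomplete top. The first case occurs at most once per push. In the second case, stage $t-1$ contained $r$ trials. Hence the cost is at most
$$2N^H\Big(1+\frac1{r\delta}\Big).$$
Since $H\ge1$ and $n\ge2$, this has the stated form. $\Box$

**Proof of Lemma 18.** Suppose that $X(D)$ is not minimal. Since $U$ is upward closed, it contains $X(D)-e_i$ for some unit vector $e_i$.

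Let $\varphi$ be the least reliable premiss of chain $i$ outside $D$. Let $D'\subseteq D$ be the set accepted before $\varphi$ in the enumeration that produces $D$. Within chain $i$, the set $D'$ contains exactly the members of $D$ that are more reliable than $\varphi$. Therefore
$$X(D'\cup\{\varphi\})_i=X(D)_i-1 .$$
Every other coordinate is at least the corresponding coordinate of $X(D)$. So $D'\cup\{\varphi\}$ is tenable, and $\varphi$ would have been accepted. Contradiction.

For the last statement, take $w=1$, $\ell=h$ and $U_t=\{X\mid X\ge t\}$ for $0\le t<2^h$. Then $X(D_t)=t$ at every stage. $\Box$

**Proof of Lemma 20.** Both numbers are sums of independent Poisson variables. The mean in part 1 follows by telescoping in each coordinate.

For part 2, normalize the means of the vectors $Y\le X$ to a probability distribution. Its coordinates are independent, with
$$\Pr[Y_i\le k]=\Big(\frac{k+1}{X_i+1}\Big)^{\varepsilon}\qquad(0\le k\le X_i).$$
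We may therefore take $Y_i=\lfloor(X_i+1)\xi_i^{1/\varepsilon}\rfloor$, with the $\xi_i$ independent and uniform on $[0,1)$. Then
$$X_i-Y_i+1\ge(X_i+1)(1-\xi_i^{1/\varepsilon}).$$
The substitution $\xi=x^\varepsilon$ and Euler's beta integral give
$$\int_0^1(1-\xi^{1/\varepsilon})^{-\varepsilon}\,d\xi=\varepsilon\int_0^1x^{\varepsilon-1}(1-x)^{-\varepsilon}\,dx=\frac{\pi\varepsilon}{\sin\pi\varepsilon}.$$
By the product formula for the sine, $\ln(\pi\varepsilon/\sin\pi\varepsilon)$ is a power series in $\varepsilon^2$ with non-negative coefficients and no constant term. Its ratio to $\varepsilon^2$ is thus increasing. At $\varepsilon=\frac12$ this ratio is $4\ln(\pi/2)<2$. Hence
$$\mathbb E\,e^{\varepsilon(V(X)-V(X-Y))}\le e^{2\varepsilon^2w}.$$
By Markov's inequality,
$$\Pr[V(X-Y)<\theta-\Gamma]\le e^{2\varepsilon^2w-\varepsilon(V(X)-\theta+\Gamma)}.$$
Multiplying by the mean in part 1 gives $5n\,e^{2\varepsilon^2w-\varepsilon\Gamma}=\eta$. $\Box$

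**Proof of Theorem 22.** The hypothesis gives $2\varepsilon^2w=w\ell^2/(32d^2)\ge d+4\ln q$. Since $d\le n$ and $q\ge8n$, it follows that
$$2^d(q+1)\cdot4nd\,\eta\ \le\ \frac{40n^3}{q^3}\ \le\ \frac14.\tag{2}$$
In particular, $\eta\le\frac12$.

Say that $X\in B$ is *loose at* a word $v$ if some core $C\in\mathcal C_v$ satisfies $C\le X$ and $V(X-C)\ge\theta_{|v|}$. Every word counts as a prefix of itself.

*Step 1: loose vectors stay loose.* Let $\mathcal A$ be the following event. For all $v$ with $|v|<d$, and all $C,X\in B$ with $V(X)\ge\theta_{|v|}$, the sample $\mathcal Y_{v,C}$ has a point $Y\le X$ with $V(X-Y)\ge\theta_{|v|+1}$.

By Lemma 20, the number of such points is Poisson with mean at least $5n-\eta$. There are at most $2^{3n}$ triples $(v,C,X)$. So $\mathcal A$ fails with probability at most $2^{3n}e^{1-5n}\le\frac18$.

Assume $\mathcal A$, and let $X$ be loose at $v$ with core $C$, where $|v|<d$. The same core shows that $X$ is loose at $v0$. Applying $\mathcal A$ to $X-C$ gives a core $C+Y$ showing that $X$ is loose at $v1$.

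So a vector that is loose at a prefix of a stage $t$ is loose at $t$. Since $\theta_d>0=V(0)$, it lies strictly above a core in $\mathcal C_t$, and is a non-minimal element of $Q_t$. This applies in particular to $\top$, which is loose at the empty word.

*Step 2: other vectors lie above few cores.* Put $N_v(X)=0$ if $X$ is loose at some prefix of $v$. Otherwise, let $N_v(X)$ be the number of cores $C\in\mathcal C_v$ with $C\le X$. For the empty word this number is at most $1$, and always $N_{v0}(X)\le N_v(X)$.

Condition on the samples indexed by the proper prefixes of $v$. These determine $\mathcal C_v$ and $N_v(X)$. Every core counted by $N_{v1}(X)$ has the form $C+Y$, where $C$ is counted by $N_v(X)$ and
$$Y\in\mathcal Y_{v,C},\qquad Y\le X-C,\qquad V(X-C-Y)<\theta_{|v|}-\Gamma .$$
The samples for different $C$ are independent. By Lemma 20, $N_{v1}(X)$ is thus bounded by a Poisson variable with mean at most $\eta N_v(X)$.

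A Poisson variable $P$ with mean $\mu$ satisfies $\mathbb E\,2^P=e^\mu$. As $\eta<\ln2$, we obtain
$$\mathbb E\,2^{N_{v1}(X)}\le\mathbb E\,e^{\eta N_v(X)}\le\mathbb E\,2^{N_v(X)}.$$
By induction, $\mathbb E\,2^{N_v(X)}\le2$ for all $v$. Hence $\Pr[N_v(X)>4n]\le2^{-4n}$.

Let $\mathcal B$ be the event that $N_v(X)\le4n$ for all $X\in B$ and all $v$ with $|v|<d$. There are at most $2^{2n}$ such pairs, so $\mathcal B$ fails with probability at most $2^{-2n}\le\frac18$.

*Step 3: the future is rarely exposed.* Say that $X$ *exposes* stage $t$ if, for some prefix $v0$ of $t$, the following three conditions hold:

- (a) $X$ is not loose at any prefix of $v0$;
- (b) at most $4n$ cores $C\in\mathcal C_v$ satisfy $C\le X$;
- (c) some core $C'\in\mathcal C_{v1}$ satisfies $C'\le X$.

Let $\mathcal F_t$ consist of the random choices of the process, together with all samples $\mathcal Y_{v,C}$ for which $v1$ is a prefix of a stage $u\le t$. It determines $Q_0,\dots,Q_t$ and the cores at all prefixes of $t$.

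Let $X$ be determined by $\mathcal F_t$, and let $v0$ be a prefix of $t$. Conditions (a) and (b) are then determined by $\mathcal F_t$. Every stage with prefix $v1$ comes after $t$, so the samples $\mathcal Y_{v,C}$ are independent of $\mathcal F_t$.

By (a), each core $C\le X$ in $\mathcal C_v=\mathcal C_{v0}$ satisfies $V(X-C)<\theta_{|v|}-\Gamma$. Any sample point $Y\le X-C$ is therefore of the kind counted in part 2 of Lemma 20. So $\mathcal Y_{v,C}$ contains such a point with probability at most $\eta$. Given (a) and (b), condition (c) thus has probability at most $4n\eta$.

Summing over the prefixes, $X$ exposes $t$ with probability at most $4nd\,\eta$.

*Step 4: vectors of later stages are not minimal now.* We claim that, under $\mathcal A$ and $\mathcal B$:

> (∗) If $X\in Q_u$ for some $u>t$, and $X$ does not expose $t$, then $X$ is a non-minimal element of $Q_t$.

For $X=\top$ this was shown in Step 1. Otherwise, let $v$ be the longest common prefix of $t$ and $u$. Then $v0$ is a prefix of $t$, and $v1$ is a prefix of $u$. Every core in $\mathcal C_u$ is greater than or equal to a core in $\mathcal C_{v1}$, so (c) holds.

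If (a) held as well, then $\mathcal B$ would give (b), and $X$ would expose $t$. Hence $X$ is loose at a prefix of $t$, and Step 1 proves (∗).

*Step 5: simulation.* Execute the process with simulated answers. At stage $t$, answer the test "$S\in K_u$?" positively exactly when
$$X(S)\in Q_u\cup\dots\cup Q_t .$$
If these answers are incompatible with every run, let the process continue in an arbitrary fixed way within its budget.

The at most $q+1$ sets tested or announced at stage $t$ of the simulation are determined by $\mathcal F_t$. By Step 3 and (2), the probability that the vector of any such set exposes its stage is at most $\frac14$. So with probability at least $\frac12$, the events $\mathcal A$ and $\mathcal B$ hold and no such exposure occurs. Assume this.

By (∗), a vector tested at stage $t$ that belongs to a later $Q_u$ also belongs to $Q_t$. Every simulated answer is therefore true, and the simulation coincides with the real execution.

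By Lemma 18, $X(D_t)$ is minimal in $U_t$. Since $Q_t\subseteq U_t$, it cannot be a non-minimal element of $Q_t$. By (∗), it belongs to no $Q_u$ with $u>t$. Hence $D_t\notin K_{t+1}$ for every $t<2^d-1$, and there are $2^d-1$ revisions.

Averaging over the random run gives a fixed run on which the expected number of revisions is at least $(2^d-1)/2$. $\Box$

**Proof of Theorem 12.** Write $\mu=\min\{\kappa^{1/3},\sqrt{\kappa/\ln q}\}$, so that $\Phi=h+\mu$.

*Lower bound.* Choose chains with $w\ell^2=\kappa$, and put $d=\lfloor\mu/16\rfloor$. Then
$$32d^2(d+4\ln q)\le\frac\kappa{128}+\frac\kappa2\le\kappa .$$
If $d\ge h$, then $d\ge\ell$, and Theorem 22 gives $1+R_q(\prec)\ge2^{d-1}$. Lemma 18 always gives $1+R_q(\prec)\ge2^h$. In all cases, therefore,
$$\log(1+R_q(\prec))\ge\max\{h,d-1\}.$$
Since $h\ge1$, we have $\Phi\le h+16(d-1)+32\le49\max\{h,d-1\}$.

*Upper bound.* Apply Theorem 17 to the layering of Lemma 14, with
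$$r=\Big\lfloor\frac q{n+1}\Big\rfloor-3,\qquad\lambda=\min\Big\{n,\ \max\{\tfrac12\ln q,\ \kappa^{1/3}\}\Big\}.$$
The process makes at most $q$ tests per stage. From $q\ge8n$ and $n\ge2$ we get $r\ge q/(6n)$. Since $n\le\kappa\le n^2$, we have $1\le\kappa^{1/3}\le\lambda\le n$.

If $\lambda=n$, then $\sqrt{\kappa/\lambda}\le\sqrt h$. Otherwise $\sqrt{\kappa/\lambda}\le\sqrt2\,\mu$. Lemma 14 therefore gives
$$H\le2J^2\sqrt{\kappa/\lambda}+2J^3h=O(\Phi\log^3n).$$

It remains to bound $e^{2\lambda}/r$. If $\lambda\le\frac12\ln q$, it is at most $6n$. Otherwise $\lambda=\kappa^{1/3}\le\sqrt2\,\mu$, and it is at most $e^{3\Phi}$. In both cases the cost is $2^{O(\Phi\log^4n)}$. $\Box$

**Proof of Corollary 13.** For the empty relation, $h=1$ and $\kappa=n$. The lower bound in part 1 follows from Theorem 12. For the upper bound, apply Theorem 17 with one layer, $r=1$ and $\lambda=n^{1/3}\log^{2/3}n$.

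For part 2, Theorem 12 and $\kappa\ge n$ give $\min\{n^{1/3},\sqrt{n/\ln q}\}=O(\log n)$. For large $n$, the minimum must be the second term. $\Box$

## References

1. N. Alon and J. H. Spencer, *The Probabilistic Method*, Wiley (1992).
2. J. Altschuler and K. Talwar, Online learning over a finite action set with limited switching, arXiv:1803.01548 (2018).
3. A. Beimel, H. Kaplan, Y. Mansour, K. Nissim, T. Saranurak and U. Stemmer, Dynamic algorithms against an adaptive adversary: generic constructions and lower bounds, arXiv:2111.03980 (2021).
4. G. Brewka, Preferred subtheories: an extended logical framework for default reasoning, *Proceedings IJCAI* (1989) 1043–1048.
5. K. Censor-Hillel, E. Haramaty and Z. Karnin, Optimal dynamic distributed MIS, *Proceedings PODC* (2016).
6. P. Erdős and J. Spencer, *Probabilistic Methods in Combinatorics*, Academic Press (1974).
7. O. Friedmann, T. D. Hansen and U. Zwick, A subexponential lower bound for the Random Facet algorithm for parity games, *Proceedings SODA* (2011).
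8. B. Gärtner, The Random-Facet simplex algorithm on combinatorial cubes, *Random Structures & Algorithms* **20** (2002) 353–381.
9. J. W. Goodwin, *A Theory and System for Non-Monotonic Reasoning*, Ph.D. thesis, Linköping University (1987).
10. R. M. Karp, E. Upfal and A. Wigderson, The complexity of parallel search, *Journal of Computer and System Sciences* **36** (1988) 225–253.
11. N. Littlestone and M. K. Warmuth, The weighted majority algorithm, *Information and Computation* **108** (1994) 212–261.
12. H. Putnam, Trial and error predicates and the solution to a problem of Mostowski, *Journal of Symbolic Logic* **30** (1965) 49–57.
13. N. Rescher, *Hypothetical Reasoning*, North-Holland (1964).
14. N. Roos, A logic for reasoning with inconsistent knowledge, *Artificial Intelligence* **57** (1992) 69–103; reformulated version, arXiv:2411.10197 (2024).
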